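# Polynomial Regret of Thompson Sampling on Inverse Problems in Function Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling with neural operator surrogates has been applied to inverse problems, where the objective is the misfit to a target produced by the unknown operator itself. We show that its regret guarantee for linear functionals does not extend to this objective, even with a correct Gaussian process prior, exact samples and two candidate inputs. We assume a finite search space and an exactly known target. For separable priors with a power-law output spectrum, the Bayesian regret is at most $T^{1-\kappa_*+o(1)}$, where $\kappa_*$ solves an explicit equation and does not depend on the query noise. We prove a matching lower bound when there are two inputs, or when the input kernel is normalized and nonnegative. In the latter case, any positive correlation between inputs makes the regret polynomial. For an infinitely wide, bias-free ReLU neural operator on the $d$-sphere, a two-input example has an exponent that exceeds $1/2$ for $d\ge4$ and tends to $1$. Without the spectral assumption, no sublinear rate holds. For the separable power-law priors, conditioning the samples on the target makes the regret polylogarithmic.

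## 1 Introduction

Oliveira et al. [1] introduced neural operator Thompson sampling (NOTS) to maximize a known functional $f$ of the output of an expensive operator $G_*$. For a finite search space, a Gaussian process (GP) prior and a linear $f$, their Proposition 2 bounds the Bayesian regret of the exact sampler by $O(\sqrt{T\gamma_{f,T}})$, where the information gain $\gamma_{f,T}$ is $O(\log T)$. Their Appendix F leaves the rate for nonlinear functionals open.

One of their motivating applications, and the subject of their shallow water experiment, is the inverse problem

$$
\max_{a\in\mathcal S}\; -\tfrac12\|G_*(a)-u\|^2,\qquad u=G_*(a^\dagger),
$$

where $a^\dagger$ is the input to be recovered. The functional is known, but it depends on $G_*$ through $u$. NOTS uses $u$ to score its samples and does not condition on it.

We determine what this costs. Two independent draws from a high-dimensional Gaussian are about $\sqrt2$ times as far from each other as from their mean. So a wrong input whose output is known, and lies near the predictive mean at $a^\dagger$, can beat almost every sampled output at $a^\dagger$. The algorithm then keeps querying the wrong input. In a function space this can happen at every spatial scale, and the waiting time can have a power-law tail with infinite mean.

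Our main result gives the resulting regret exponent for separable priors with a power-law spectrum, provided that there are two inputs or that the input kernel is normalized and nonnegative. For example, if one input has output zero and the other has a Brownian path as output, the regret is $T^{0.4056\ldots+o(1)}$, even with noiseless queries. Under the neural operator prior of [1], the exponent can be arbitrarily close to one. These results leave Proposition 2 of [1] intact and show where its extension stops.

## 2 Related work

**Bayesian optimization with structured outputs.** Composite objectives and target matching were studied in [2, 3, 4]. Wang and Jones [5] prove frequentist bounds for an upper confidence method with Hilbert-valued outputs and discuss Lipschitz objectives. The Bayesian analyses of Thompson sampling (TS) in [1, 6, 7] rely on the query and the optimizer having the same conditional law, which fails here. We know of no earlier regret rate for TS when the target is generated by the unknown operator.

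**Lower bounds for Thompson sampling.** Honda and Takemura [8] obtain polynomial frequentist regret from an unsuitable prior for Gaussian arms of unknown variance. Takeno and Iwazaki [9] give a scalar two-armed GP instance with linear regret on an event of probability at least of order $T^{-17}$, which does not force the expected regret to grow. Misspecification bounds based on total variation [10] or on a density ratio [1, App. F] are vacuous for our problem, because the prior and the law of $G_*$ given a nonzero target are mutually singular. We borrow saturated arms and inverse success probabilities from Agrawal and Goyal [11]. Bubeck and Liu [12] showed that TS can benefit from knowing the optimal value, which is the principle behind our Algorithm 2.

**Hubs and small balls.** Points near the mean of a high-dimensional distribution tend to be the nearest neighbors of many others, a phenomenon called hubness [13]. Dereich and Lifshits [14] describe the typical mass of a small Gaussian ball with a random center. We need the extreme lower tail of that mass when the radius is also random and is correlated with the center.

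## 3 Preliminaries

**Problem formulation.** Let $\mathcal S$ be a finite set of at least two input functions and $\mathcal U$ a separable Hilbert space. The outputs $(G_*(a))_{a\in\mathcal S}$ are jointly Gaussian and centered. The input $a^\dagger$ is uniform on $\mathcal S$ and independent of $G_*$, and the learner is given $u=G_*(a^\dagger)$. A query at $a_t$ returns

$$y_t=G_*(a_t)+\sqrt\lambda\,\xi_t,\qquad\lambda\ge0,$$

where the $\xi_t$ are independent white noises. That is, each coordinate in an orthonormal basis receives independent $\mathcal N(0,\lambda)$ noise. Let $\mathcal D_t$ denote the first $t$ query–response pairs. The Bayesian cumulative regret is

$$R_T=\tfrac12\,\mathbb E\sum_{t=1}^T\|G_*(a_t)-u\|^2 .$$

**Neural operator priors.** A single-hidden-layer neural operator applies a network to the feature vector $\mathbf v_z(a)=[A(a)(z),\,a(z),\,b_0(z)]$. By [1, Prop. 1], its infinite-width limit is a centered GP with covariance proportional to

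$$
\mathbb E_{\mathbf w\sim\mathcal N(0,I)}\big[\alpha(\mathbf w^{\mathsf T}\mathbf v_z(a))\,\alpha(\mathbf w^{\mathsf T}\mathbf v_{z'}(a'))\big].\tag{1}
$$

We call (1) the *bias-free ReLU prior* when $\alpha(x)=\max(x,0)$, $b_0=0$ and $A$ is linear. Under this prior $G_*(0)=0$. The experiments in [1] also initialize biases at zero.

## 4 Thompson sampling for inverse problems

The first algorithm is the exact version of NOTS analyzed in [1], applied to the misfit. Unless stated otherwise, $R_T$ is its regret.

> **Algorithm 1 (exact NOTS).** In round $t$, draw $G_t$ from the GP regression posterior computed from $\mathcal D_{t-1}$. Query $a_t\in\arg\min_{a\in\mathcal S}\|G_t(a)-u\|$.

The second treats the target as data.

> **Algorithm 2 (target-conditioned TS).** In round $t$, query $a_t\sim\mathbb P(a^\dagger\in\cdot\mid u,\mathcal D_{t-1})$.

## 5 Theoretical results

We first define the exponent and then state the regret bounds. Proofs are in the appendix.

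### 5.1 Separable priors and the critical exponent

**Assumption 1.** The covariance of $G_*$ is $k(a,b)\Gamma$. The eigenvalues $\nu_1\ge\nu_2\ge\cdots>0$ of $\Gamma$ satisfy $\nu_j\sim\nu_0j^{-1/p}$ for some $\nu_0>0$ and $p\in(0,1)$. The matrix $k$ is positive definite, except that the row and column of one input may vanish.

Larger $p$ means rougher outputs. For $a\ne b$, put $\rho_{ab}=k(a,b)/k(b,b)$, with $\rho_{ab}=0$ if $k(b,b)=0$, and

$$
v_{ab}=k(a,a)-\rho_{ab}^2k(b,b),\qquad w_{ab}=v_{ab}+(1-\rho_{ab})^2k(b,b).
$$

Thus $v_{ab}\Gamma$ is the covariance of $G_*(a)$ given $G_*(b)$, and $w_{ab}\Gamma$ is the covariance of $G_*(a)-G_*(b)$. Define

$$
h=\min\Big\{1,\ \min_{a\ne b:\ v_{ab}>0}\frac{w_{ab}-v_{ab}}{v_{ab}}\Big\}.
$$

If $k$ has unit diagonal and largest off-diagonal entry $\rho\ge0$, then $h=(1-\rho)/(1+\rho)$.

For $\kappa\in[0,1]$, let $\chi_\pm$ be the roots of

$$\chi^2-(1+\kappa h)\chi+\kappa\big(1+(1-\kappa)h\big)=0,$$

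and set, using principal powers,

$$\Lambda(\kappa)=1+\kappa-\chi_+^p-\chi_-^p.\tag{2}$$

Lemma 2 shows that $\Lambda$ has a unique zero $\kappa_*=\kappa_*(p,h)$ in $(0,1]$, and that $\kappa_*<1$ exactly when $h<1$.

### 5.2 Bayesian cumulative regret

**Theorem 1.** *Under Assumption 1, for every $\lambda\ge0$,*

$$R_T\le T^{1-\kappa_*+o(1)}.$$

*If $|\mathcal S|=2$, or if $k$ has unit diagonal and nonnegative entries, then*

$$R_T=T^{1-\kappa_*+o(1)}.$$

The second case includes squared exponential and Matérn kernels on any finite set of distinct inputs. Independent inputs of equal variance give regret $T^{o(1)}$, while any positive correlation gives polynomial regret. For the Brownian example, $p=1/2$ and $h=0$, so $\kappa_*=r^2$ with $r^3+2r=2$. The proofs also give the same exponent for the 1-Lipschitz objective $-\|\cdot-u\|$, which produces the same queries.

Some assumption on the spectrum is necessary for any rate.

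**Proposition 1.** *For every sequence $\varepsilon_T\to0$, there is a separable Gaussian prior on two inputs such that, for every $\lambda\ge0$, $R_T\ge\varepsilon_TT$ for all sufficiently large $T$.*

### 5.3 Conditioning on the target

The lower bound in Theorem 1 is a property of the algorithm, as the next result shows.

**Proposition 2.** *Under Assumption 1, Algorithm 2 has regret $O(1)$ if $\lambda=0$ and $O((\log T)^{1/p})$ if $\lambda>0$.*

Nonlinearity alone does not explain the failure either. Suppose $u$ is fixed in advance and $\lambda=0$. Write $F(a)=-\frac12\|G_*(a)-u\|^2$, with maximizer $a^*$. Let $U_t$ equal $F$ on previously queried inputs and $0$ elsewhere. The argument of [6] gives $\mathbb EF(a^*)\le\mathbb EU_t(a^*)=\mathbb EU_t(a_t)$, so Algorithm 1 has regret at most $\sum_a\mathbb E|F(a)|$.

## 6 Neural operator examples

**Spherical neural operators.** Let the spatial domain be $\mathbb S^d$ with its uniform measure. Let $A$ stack the projections of the input onto finitely many degrees of spherical harmonics.

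**Proposition 3.** *Take the bias-free ReLU prior and $\mathcal S=\{0,a\}$, where $a(z)=z\in\mathbb R^{d+1}$. For every $\lambda\ge0$,*

$$R_T=T^{1-\kappa_d+o(1)},\qquad\kappa_d=\kappa_*\big(\tfrac d{d+3},0\big).$$

*Moreover, $\kappa_d<1/2$ for $d\ge4$, and $\kappa_d<(2/3)^{1+d/3}$ for $d\ge9$.*

Solving (2) gives the following rounded values.

| Dimension $d$ | 1 | 2 | 3 | 4 | 9 |
|---|---|---|---|---|---|
| Regret exponent $1-\kappa_d$ | 0.09 | 0.25 | 0.41 | 0.54 | 0.88 |

Using the information gain of the entire output does not rescue the usual bound. For $\lambda>0$ that gain is $\gamma_T=\frac12\sum_j\log(1+T\nu_j/\lambda)=O(T^{d/(d+3)})$. Hence $\sqrt{T\gamma_T}=O(T^{1-3/(2d+6)})$, which is polynomially smaller than $R_T$ for large $d$.

**Fourier neural operators on a grid.** Now let the domain be a finite uniform grid on a torus, with normalized counting measure. Retain $L$ frequencies $\omega_l$ such that the $\pm\omega_l$ give $2L$ distinct characters of the grid. As in [1, App. B], $A(a)(z)$ lists the real and imaginary parts of $\hat a(\omega_l)e^{\mathrm i\langle\omega_l,z\rangle}$.

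**Proposition 4.** *There is an absolute constant $\eta>0$ with the following property. Take the bias-free ReLU prior, $L\ge128$ and $\mathcal S=\{0,a\}$, where $a(z)=2L^{-1/2}\sum_l\cos\langle\omega_l,z\rangle$. For every $\lambda\ge0$,*

$$R_T\ge\eta T\qquad\text{for all }T\le\eta\,e^{L/392}.$$

So with finite-dimensional observations, the regret can stay linear for a time exponential in the number of Fourier modes. The constant $\eta$ from our proof is very small, and the result concerns the scaling in $L$.

## 7 Conclusion

We have shown that the regret guarantee of NOTS cannot be extended to inverse problems, and we have found the exponent that replaces it for a class of separable priors.

**Discussion.** In that class, the exponent depends only on the roughness of the outputs and on one pair of inputs. Removing the query noise does not change it. Conditioning on the target removes the polynomial growth.

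**Limitations and future work.** We analyze exact sampling and make no claim about the trained finite-width networks in [1]. Theorem 1 uses infinite-dimensional outputs, and its lower bound comes from rare, long stalls. Noisy targets, continuous search spaces, and the exact exponent for other input kernels or nonseparable priors remain open.

# Appendix

Appendix A collects the Gaussian estimates. Appendices B and C prove the two halves of Theorem 1, and Appendix D proves the propositions. Coordinates refer to the eigenbasis of $\Gamma$. The constant $C$ may change from line to line and may depend on the model and on fixed auxiliary parameters, but not on $T$.

## A Auxiliary results

We use the following standard facts about a centered Gaussian vector $V$ in $\mathcal U$.

- **(F1)** For $r>0$, the probability $\mathbb P(\|V\|\le r)$ is positive. It does not increase when an independent vector is added to $V$ (Anderson's inequality) [15].
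- **(F2)** The law of $V$ is log-concave [15]. Closed symmetric convex sets $K_i$ satisfy $\mathbb P(V\in\bigcap_iK_i)\ge\prod_i\mathbb P(V\in K_i)$, by [16] and finite-dimensional approximation.
- **(F3)** With $m=\mathbb E\|V\|^2$, we have $\mathbb P(\|V\|>r)\le2e^{-r^2/(4m)}$. If the covariance has operator norm at most $m/n$, then $\operatorname{Var}\|V\|^2\le2m^2/n$ and $\mathbb P(\|V\|^2\le(1-\epsilon)m)\le e^{-\epsilon^2n/4}$ [17, Lemma 1].

If $V$ has independent coordinates with variances $\sigma_j^2$, direct integration gives, for $y\in\mathcal U$ and $s>0$,

$$
\mathbb Ee^{-s\|V-y\|^2/2}=\exp\Big(-\frac12\sum_j\Big[\log(1+s\sigma_j^2)+\frac{sy_j^2}{1+s\sigma_j^2}\Big]\Big).\tag{3}
$$

Under Assumption 1, for $V\sim\mathcal N(0,v\Gamma)$ with fixed $v>0$ and for $n\ge1$,

$$
\mathbb P(\|V\|\le r)\le\varphi(r):=C\exp\big(-r^{-2p/(1-p)}/C\big),\qquad\sum_j\min(\nu_j,1/n)\le Cn^{p-1}.\tag{4}
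$$

The first bound follows by optimizing the Chernoff bound $\exp(sr^2/2-s^p/C)$, which (3) gives for $s\ge1$. The second follows by splitting the sum at $j=n^p$. We fix one $\varphi$ that works for all positive $v_{ab}$ and $w_{ab}$.

### A.1 The exponent

For $0\le x\le w$, $\kappa\in[0,1]$ and $\theta\in(0,1]$, define

$$
\psi_{\kappa,\theta}(x,w)=\log\big[(1+\kappa\theta w)(1+(1-\kappa)x)+\kappa^2\theta x^2\big]-(1+\kappa)\log(1+x).
$$

**Lemma 1.** *Let $Z\sim\mathcal N(0,x)$ and $M\sim\mathcal N(0,w-x)$ be independent scalars, and let $D=Z+M$. Then*

$$
\mathbb E\exp\Big(\frac\kappa2\Big[\log(1+x)+\frac{Z^2}{1+x}-\theta D^2\Big]\Big)=e^{-\psi_{\kappa,\theta}(x,w)/2}.
$$

*Moreover, $\psi_{\kappa,\theta}(x,w)$ is nonincreasing in $x\in[0,w]$.*

*Proof.* Put $H=1+\kappa\theta w$. The weight $e^{-\kappa\theta D^2/2}$ has expectation $H^{-1/2}$. Under the normalized weighted law, $Z$ is centered normal with variance $x'=x-\kappa\theta x^2/H$. The expectation is therefore

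$$(1+x)^{\kappa/2}H^{-1/2}\big(1-\kappa x'/(1+x)\big)^{-1/2},$$

which simplifies to the stated value. Differentiation gives

$$
\partial_x\psi_{\kappa,\theta}=\frac{\kappa(\kappa\theta x-H)(2+(1-\kappa)x)}{(1+x)\,[H(1+(1-\kappa)x)+\kappa^2\theta x^2]}\le0.\qquad\square
$$

**Lemma 2.** *Fix $v>0$, and put $x_j=sv\nu_j$ and $B_v=\pi(v\nu_0)^p/(2\sin\pi p)$. Then*

$$
\lim_{s\to\infty}-\frac1{2s^p}\sum_j\psi_{\kappa,\theta}(x_j,(1+h)x_j)=B_v\Lambda_\theta(\kappa),\tag{5}
$$

*where $\Lambda_\theta(\kappa)$ is continuous in $\theta$ and $\Lambda_1=\Lambda$. The function $\Lambda$ is convex, is differentiable on $(0,1)$, has a unique zero $\kappa_*$ in $(0,1]$, and is negative on $(0,\kappa_*)$. If $h=1$, then $\kappa_*=1$. If $h<1$, then $\kappa_*<1$ and $\Lambda'(\kappa_*)>0$.*

*Proof.* We have $|\psi_{\kappa,\theta}(x,(1+h)x)|\le3\log(1+x)$. Write the sum as an integral over $t$, with $j=\lceil ts^p\rceil$. Then $x_j\to v\nu_0t^{-1/p}$ and $x_j\le Ct^{-1/p}$. Dominated convergence gives (5), and continuity in $\theta$, with

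$$
\Lambda_\theta(\kappa)=-\frac{p\sin\pi p}{\pi}\int_0^\infty\psi_{\kappa,\theta}(x,(1+h)x)\,x^{-1-p}\,dx.
$$

For $\theta=1$, the argument of the first logarithm in $\psi$ is

$$1+(1+\kappa h)x+\kappa(1+(1-\kappa)h)x^2=(1+\chi_+x)(1+\chi_-x).$$

For $\operatorname{Re}\chi\ge0$ we have $p\int_0^\infty\log(1+\chi x)x^{-1-p}dx=\pi\chi^p/\sin\pi p$. Hence $\Lambda_1=\Lambda$.

By Lemma 1, $-\psi_{\kappa,1}/2$ is a log moment generating function in $\kappa$, so $\Lambda$ is convex. It is differentiable on $(0,1)$ because $\partial_\kappa\psi_{\kappa,1}=O(\log(1+x))$, locally uniformly in $\kappa$.

We have $\Lambda(0)=0$. As $\kappa\downarrow0$, one root is $1+O(\kappa)$ and the other is asymptotic to $(1+h)\kappa$. Since $p<1$, $\Lambda$ is negative near zero. At $\kappa=1$,

$$\psi_{1,1}(x,(1+h)x)=\log\frac{1+(1+h)x+x^2}{(1+x)^2},$$

so $\Lambda(1)\ge0$, with equality exactly when $h=1$. Convexity gives the remaining claims. $\square$

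### A.2 Negative moments of the success probability

The next lemma reverses the Chernoff bound by means of log-concavity.

**Lemma 3.** *Let $V$ be Gaussian and $y\in\mathcal U$. Suppose $F(r)=\mathbb P(\|V-y\|^2\le r)$ is positive for all $r>0$, and let $g(s)=\mathbb Ee^{-s\|V-y\|^2/2}$. For $\beta>1$ and $r>0$,*

$$
F(r)\ge(1-1/\beta)\,\min\Big\{g(1),\ \inf_{i\in\mathbb N,\,i\ge1}g(\beta^i)\,e^{\beta^{i-2}r/2}\Big\}.
$$

*Proof.* By (F2) and the concavity of the square root, $\log F$ is concave. It is also nondecreasing, so there is $\sigma\ge0$ with $F(t)\le F(r)e^{\sigma(t-r)/2}$ for all $t>0$. For $s>\sigma$,

$$
g(s)=\int_0^\infty\frac s2e^{-st/2}F(t)\,dt\le F(r)\,e^{-\sigma r/2}\frac s{s-\sigma}.
$$

Take $s=\beta^i$ for the least $i\ge0$ with $\beta^i\ge\beta\sigma$. Then $(s-\sigma)/s\ge1-1/\beta$. If $i\ge1$, minimality gives $\sigma>\beta^{i-2}$. $\square$

**Lemma 4.** *For $0<\kappa<\kappa_*$ there is $\beta>1$ with the following property. Fix $w>0$. Let $Z$ and $M$ be independent centered Gaussian vectors with diagonal covariances, such that*

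$$D=Z+M\sim\mathcal N(0,w\Gamma),\qquad\operatorname{Cov}Z\preceq\frac w{1+h}\Gamma.$$

*Let $Z'$ be an independent copy of $Z$, and put $q=\mathbb P(\|Z'-Z\|\le\|D\|/\beta\mid Z,M)$. Then $\mathbb Eq^{-\kappa}\le C$, uniformly over such $Z$ and $M$.*

*Proof.* Choose $\beta$ so that $\theta=\beta^{-4}$ satisfies $\Lambda_\theta(\kappa)<0$. Almost surely $Z$ lies in the support of $Z'$. Lemma 3 with $V=Z'$, $y=Z$ and $r=\|D\|^2/\beta^2$ gives

$$
q^{-\kappa}\le C\Big[g(1)^{-\kappa}+\sum_{s\in\{\beta,\beta^2,\dots\}}g(s)^{-\kappa}e^{-\kappa\theta s\|D\|^2/2}\Big].
$$

Let $\sigma_j^2=\operatorname{Var}Z_j$. By (3),

$$\mathbb Eg(1)^{-\kappa}\le\mathbb Eg(1)^{-1}=\prod_j(1+\sigma_j^2)\le e^{w\operatorname{Tr}\Gamma}.$$

Put $x_j=sw\nu_j/(1+h)$. By (3) and both parts of Lemma 1, the term indexed by $s$ has expectation at most

$$
\exp\Big(-\frac12\sum_j\psi_{\kappa,\theta}(s\sigma_j^2,sw\nu_j)\Big)\le\exp\Big(-\frac12\sum_j\psi_{\kappa,\theta}(x_j,(1+h)x_j)\Big).
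$$

The right side is finite, does not depend on the $\sigma_j$, and is at most $e^{-s^p/C}$ for large $s$ by (5). The series converges. $\square$

## B Upper bound in Theorem 1

Fix $\kappa\in(0,\kappa_*)$ and the corresponding $\beta$ from Lemma 4. Condition on $a^\dagger=a$, and put $D_b=u-G_*(b)$.

**Coupling the samples.** Generate in advance an infinite sequence of observations at each input. For a count vector $\mathbf n$, let $\mu_{\mathbf n}$ be the conditional mean of $G_*$ given the first $n_b$ observations at each $b$. We allow $n_b=\infty$, which reveals $G_*(b)$.

For each round $t$, take an independent copy of the operator and its observations, marked by a tilde. Following Matheron's rule [18], set

$$G^t_{\mathbf n}=\mu_{\mathbf n}+\tilde G^t-\tilde\mu^t_{\mathbf n}.$$

We may run the algorithm with $G_t=G^t_{\mathbf n(t)}$, where $\mathbf n(t)$ counts the queries before round $t$.

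**Reducing the number of states.** Let $N=\lceil e^{\sqrt{\log T}}\rceil$, and call $b$ *saturated* if $n_b\ge N$. The *state* $\bar{\mathbf n}$ replaces each saturated count by $\infty$. There are at most $(N+1)^{|\mathcal S|}=T^{o(1)}$ states. We claim that, for every $\mathbf n$ and every input $c$,

$$\mathbb E\|\mu_{\mathbf n}(c)-\mu_{\bar{\mathbf n}}(c)\|^2\le CN^{p-1}.\tag{6}$$

Coordinate $j$ of $\mu_{\bar{\mathbf n}}(c)$ has the form $\sum_b\ell_b\bar y_{b,j}$. Here $\bar y_b$ is the average observation at $b$, or $G_*(b)$ if $b$ is saturated, and inputs with $n_b=0$ or $k(b,b)=0$ are omitted. Its variance lies between $\nu_j\ell^{\mathsf T}k\ell$ and $\nu_jk(c,c)$, so $\|\ell\|\le C$.

Replacing each saturated $G_*(b)$ by the average of its first $n_b$ observations changes this sum by at most $C/N$ in mean square. Among functions of the observations counted by $\mathbf n$, the best approximation of $\mu_{\bar{\mathbf n}}(c)_j$ is $\mu_{\mathbf n}(c)_j$. Its mean squared error is therefore at most $C\min(\nu_j,1/N)$, and (4) gives (6).

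Put $\delta=N^{(p-1)/4}$. Let $\mathcal E$ be the event that

$$
\|G^t_{\mathbf n}(c)-G^t_{\bar{\mathbf n}}(c)\|\le\delta
\qquad\text{and}\qquad
\frac{2\delta}{1-1/\beta}<\|D_b\|\le C\sqrt{\log T}
$$

for all $t\le T$, $\mathbf n\in\{0,\dots,T\}^{\mathcal S}$, $c\in\mathcal S$ and $b\ne a$. Every positive power of $N$ grows faster than $\log T$. So (6), (F3), (4) and a union bound give $\mathbb P(\mathcal E^c)\le T^{-2}$ for large $T$.

**Counting mistakes.** Call round $t$ *successful* if

$$\|G^t_{\bar{\mathbf n}(t)}(a)-u\|\le\|D_b\|/\beta\quad\text{for every saturated }b\ne a.$$

For saturated $b$ we have $G^t_{\bar{\mathbf n}}(b)=G_*(b)$. On $\mathcal E$, a successful round therefore satisfies

$$\|G_t(a)-u\|\le\|D_b\|/\beta+\delta<\|D_b\|-\delta\le\|G_t(b)-u\|$$

for every saturated $b\ne a$, so no such $b$ is queried. Thus, on $\mathcal E$, the number of wrong queries is at most $|\mathcal S|N$ plus the number of unsuccessful rounds.

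If $a$ is saturated, every round is successful. If it is not, then on $\mathcal E$ a successful round queries an unsaturated input, and the current state is left forever. In either case, on $\mathcal E$, all failures in a state precede its first success.

Fix a state $\bar{\mathbf n}$ with at least one saturated $b\ne a$. For each such $b$, put

$$Z=u-\mu_{\bar{\mathbf n}}(a),\qquad M=\mu_{\bar{\mathbf n}}(a)-G_*(b).$$

These vectors are independent, since $M$ is a function of the conditioning data. Their sum is $D_b$, and $\operatorname{Cov}Z\preceq v_{ab}\Gamma\preceq w_{ab}\Gamma/(1+h)$. Let $q_b$ be the corresponding probability in Lemma 4.

Given the operator, all its observations and the past, a round in this state succeeds with probability $\min_bq_b$. The expected number of failures in this state before its first success is thus at most

$$
\mathbb E\min\{T,\max_bq_b^{-1}\}\le T^{1-\kappa}\sum_b\mathbb Eq_b^{-\kappa}\le CT^{1-\kappa}.
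$$

On $\mathcal E$, each wrong query costs at most $C\log T$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(1)$ to the regret. Summing over states gives $R_T\le T^{1-\kappa+o(1)}$. Let $\kappa\uparrow\kappa_*$. $\square$

## C Lower bound in Theorem 1

If $h=1$, the claim follows from $R_T\ge R_1>0$. Suppose $h<1$. Write $\kappa=\kappa_*$, choose a pair $(a,b)$ attaining $h$, and condition on $a^\dagger=a$. We bound from below the probability that all $T$ queries go to $b$.

Abbreviate $\rho_c=\rho_{cb}$ and $v_c=v_{cb}$. Under either hypothesis of the theorem,

$$v_c\ge v_a>0,\qquad(\rho_a-\rho_c)(1-\rho_a)\ge0\qquad\text{for all }c\ne b.\tag{7}$$

For two inputs this is trivial. For a normalized nonnegative kernel it follows from $0\le\rho_c\le\rho_a<1$.

Set

$$X=G_*(b),\qquad D=u-X,\qquad W_c=u-\rho_cX,\qquad Z=W_a.$$

Then $D=Z+(\rho_a-1)X$ is a sum of independent vectors with covariances $v_a\Gamma$ and $hv_a\Gamma$.

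**Tilting the prior.** For $s>0$ and $c\ne b$, put $x_{c,j}=sv_c\nu_j$ and

$$
I_c=\frac12\sum_j\Big[\log(1+x_{c,j})+\frac{sW_{c,j}^2}{1+x_{c,j}}-sD_j^2\Big].
$$

Write $I=I_a$ and $x_j=x_{a,j}$. Define a law $\mathbb Q$ on the whole probability space by

$$\frac{d\mathbb Q}{d\mathbb P}=\frac{e^{\kappa I}}{\mathbb Ee^{\kappa I}}.$$

Lemmas 1 and 2 give $s^{-p}\log\mathbb Ee^{\kappa'I}\to B_{v_a}\Lambda(\kappa')$ for $\kappa'\in(0,1)$. In particular, $\mathbb Ee^{\kappa I}=e^{o(s^p)}$. Chernoff bounds with $\kappa'$ on either side of $\kappa$ then show that

$$I/s^p\to\ell:=B_{v_a}\Lambda'(\kappa)>0\quad\text{in }\mathbb Q\text{-probability as }s\to\infty.\tag{8}$$

Under $\mathbb Q$, the pairs $(Z_j,X_j)$ are independent and centered Gaussian. Their precision matrices are obtained from the diagonal prior ones by adding

$$
\kappa s\begin{pmatrix}1&\rho_a-1\\\rho_a-1&(\rho_a-1)^2\end{pmatrix}-\frac{\kappa s}{1+x_j}\begin{pmatrix}1&0\\0&0\end{pmatrix}.
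$$

If $k(b,b)=0$, the coordinate $X_j$ is omitted. We draw four conclusions.

1. Since $s/(1+x_j)\le1/(v_a\nu_j)$, the covariance under $\mathbb Q$ is at most $(1-\kappa)^{-1}$ times the covariance under $\mathbb P$.
2. The precision dominates the first added matrix, so $\mathbb E_{\mathbb Q}D_j^2\le1/(\kappa s)$. With item 1 and (4), this gives $\mathbb E_{\mathbb Q}\|D\|^2\le Cs^{p-1}$.
3. Inverting the precision shows that $\mathbb E_{\mathbb Q}Z_jX_j$ is a nonnegative multiple of $1-\rho_a$. Since $W_c=Z+(\rho_a-\rho_c)X$, (7) gives $\mathbb E_{\mathbb Q}W_{c,j}^2\ge\mathbb E_{\mathbb Q}Z_j^2$.
4. The marginal precision of $\sqrt sZ_j$ is $\frac1{x_j}+\frac\kappa{1+\kappa hx_j}-\frac\kappa{1+x_j}\ge\frac1{x_j}$. Hence $\zeta_j:=s\,\mathbb E_{\mathbb Q}Z_j^2\le x_j$.

The function $x\mapsto\log(1+x)+\zeta_j/(1+x)$ is increasing for $x\ge\zeta_j$, and $x_{c,j}\ge x_j$. Items 3 and 4 therefore give $\mathbb E_{\mathbb Q}(I_c-I)\ge0$. By item 1 and independence across coordinates,

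$$\operatorname{Var}_{\mathbb Q}(I_c-I)\le C\sum_j\min(1,s\nu_j)^2=O(s^p).$$

Fix $\epsilon>0$ and choose $s$ so that $\ell s^p=(1+2\epsilon)\log T$. By (8) and Chebyshev's inequality, with $\mathbb Q$-probability tending to one,

$$I\le(1+3\epsilon)\log T,\qquad I_c\ge(1+\epsilon)\log T\quad\text{for all }c\ne b.\tag{9}$$

**A run that only queries $b$.** Consider the posterior samples produced when every query is forced to be $b$. They can be written as

$$G_t(b)=X_t,\qquad G_t(c)=\rho_cX_t+Z_{t,c}\quad(c\ne b).$$

Here $X_t$ is a posterior sample of $X$ after $t-1$ observations. The vectors $Z_{t,c}\sim\mathcal N(0,v_c\Gamma)$ are independent of $(Z,X,X_1,X_2,\dots)$ under both $\mathbb P$ and $\mathbb Q$.

Couple the real run to the forced one until it first selects another input. Put $\Delta_t=(1+\max_c|\rho_c|)\|X_t-X\|$. By the triangle inequality, it can first leave for $c$ in round $t$ only if

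$$\|Z_{t,c}-W_c\|\le\|D\|+\Delta_t.\tag{10}$$

Let $r_t=\min\{r_0,t^{(p-1)/4}\}$. By dominated convergence, we can fix $r_0>0$ so small that $|\mathcal S|\sum_t\varphi(2r_t)\le1/2$.

Under $\mathbb P$, coordinate $j$ of $X_t-X$ has twice the posterior variance, which is at most $C\min(\nu_j,1/t)$. This coordinate is a multiple of $X_j$ plus an independent normal variable, so by item 1 a bound of the same form holds under $\mathbb Q$.

By (F1), $\mathbb Q(\Delta_t\le r_t)$ is thus at least a positive number that depends on $t$ but not on $s$. By (F3) and (4), it is also at least $1-2\exp(-t^{(1-p)/2}/C)$. These events are symmetric and convex, so (F2) yields

$$\mathbb Q(\Delta_t\le r_t\text{ for all }t\le T)\ge\eta_0>0,\tag{11}$$

with $\eta_0$ independent of $T$.

Let $\mathcal E$ be the intersection of the events in (9) and (11) with

$$s^{-2}\le\|D\|^2\le C_0s^{p-1}.$$

For large $C_0$, the upper bound fails with $\mathbb Q$-probability at most $\eta_0/4$, by item 2. The event that (9) holds and the lower bound fails has $\mathbb Q$-probability at most $T^{O(1)}\varphi(1/s)$. This tends to zero because $s^{2p/(1-p)}/\log T\to\infty$. Hence $\mathbb Q(\mathcal E)\ge\eta_0/2$ for large $T$. Changing measure back gives

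$$\mathbb P(\mathcal E)\ge T^{-(1+3\epsilon)\kappa-o(1)}.$$

**Probability of leaving $b$.** Condition on a value of $(Z,X,X_1,\dots,X_T)$ in $\mathcal E$, and let $N=\lceil e^{\sqrt{\log T}}\rceil$. For $t\le N$, (F1) and (4) bound the probability of (10) by

$$\varphi(2r_t)+\varphi(2\|D\|)\le\varphi(2r_t)+CT^{-1/C}.$$

For $t>N$ we have $sr_t=o(1)$ uniformly, and $\|D\|\le1$. The Chernoff bound from (3) then bounds the probability of (10) by

$$\exp\big(-I_c+sr_t\|D\|+sr_t^2/2\big)\le2T^{-1-\epsilon}.$$

Summing over $c$ and $t\le T$, the conditional probability of leaving $b$ is at most $1/2+o(1)$.

A run in $\mathcal E$ that stays at $b$ has regret at least $T/(2s^2)=T^{1-o(1)}$. Since $\mathbb P(a^\dagger=a)=1/|\mathcal S|$, we obtain $R_T\ge T^{1-(1+3\epsilon)\kappa-o(1)}$. Let $\epsilon\downarrow0$. $\square$

## D Proofs of the propositions

**Lemma 5.** *Let $\mathcal S=\{a,b\}$, $G_*(b)=0$ and $G_*(a)\sim\mathcal N(0,\Gamma)$, where $\Gamma$ is any trace-class covariance. Suppose $0\preceq\Gamma_1\preceq\Gamma$, $\tau>0$, and*

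$$
\operatorname{Tr}\Gamma_1\ge\max\{7\tau/8,\ n\|\Gamma_1\|\},\qquad\mathbb P\big(\tau/2\le\|G_*(a)\|^2\le3\tau/2\big)\ge q.
$$

*Then $R_T\ge q\tau T/16$ for all $T\le\frac q2e^{n/196}$ and all $\lambda\ge0$.*

*Proof.* Condition on $a^\dagger=a$, which has probability $1/2$. Until $a$ is queried, the samples $G_t(a)$ coincide with a sequence $V_t$ of independent prior draws. Each $V_t-u$ has law $\mathcal N(0,2\Gamma)$. By (F1), and by (F3) applied to $\mathcal N(0,2\Gamma_1)$ with $\epsilon=1/7$,

$$\mathbb P(\|V_t-u\|^2\le3\tau/2)\le e^{-n/196}.$$

So with probability at least $q/2$, we have $\tau/2\le\|u\|^2\le3\tau/2<\|V_t-u\|^2$ for all $t\le T$. Every query then goes to $b$ and costs at least $\tau/4$. $\square$

### D.1 Proof of Proposition 1

Use the setting of Lemma 5, and let $\tau_i=(7/8)^i$. Build $\Gamma$ from orthogonal blocks $i=1,2,\dots$. Block $i$ has $m_i$ equal eigenvalues with sum $\tau_i/8$, where $8=m_1\le m_2\le\cdots$ will be chosen below. Let $P_i$ project onto the blocks with index at least $i$. Then $\operatorname{Tr}(P_i\Gamma)=\tau_i$ and $\|P_i\Gamma\|=\tau_i/(8m_i)$.

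By Chebyshev's inequality, $\|P_iG_*(a)\|^2\in[3\tau_i/4,5\tau_i/4]$ with probability at least $1/2$. Lemma 5 therefore applies with $\tau=\tau_i$, $\Gamma_1=P_{i+1}\Gamma$, $n=m_{i+1}$ and

$$q=q_i:=\tfrac12\,\mathbb P\big(\|G_*(a)-P_iG_*(a)\|^2\le\tau_i/4\big)>0.$$

The number $q_i$ depends only on $m_1,\dots,m_{i-1}$.

Choose $T_1$ such that $\varepsilon_T\le q_1\tau_1/16$ for $T\ge T_1$. Given $m_1,\dots,m_i$, choose $T_{i+1}>T_i$ such that $\varepsilon_T\le q_{i+1}\tau_{i+1}/16$ for $T\ge T_{i+1}$. Then choose $m_{i+1}\ge m_i$ with $T_{i+1}\le\frac{q_i}2e^{m_{i+1}/196}$. For $T_i\le T\le T_{i+1}$, Lemma 5 gives $R_T\ge q_i\tau_iT/16\ge\varepsilon_TT$. $\square$

### D.2 Proof of Proposition 2

If $\lambda=0$, one query at a wrong input almost surely reduces its posterior probability to zero. The regret is thus at most $\frac12\sum_b\mathbb E\|G_*(b)-u\|^2$.

For $\lambda>0$, put $w=\min_{a\ne b}w_{ab}$, $J=\lceil C\log T\rceil$ and

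$$n=\lceil3\lambda/(w\nu_J)\rceil=O((\log T)^{1/p}).$$

Generate the observations in advance, and let $\bar y_b$ average the first $n$ at $b$. Say that $b$ *passes* if $\sum_{j\le J}(\bar y_b-u)_j^2\le2J\lambda/n$.

Given $a^\dagger$, the coordinates in this sum are independent centered normals. Their variances equal $\lambda/n$ if $b=a^\dagger$, and are at least $4\lambda/n$ otherwise. For large $C$, chi-squared tail bounds make both error probabilities at most $T^{-2}$.

Let $B$ be the event that $b$ has been queried at least $n$ times before round $t$ and does not pass. It is determined by $(u,\mathcal D_{t-1})$, so

$$\mathbb P(a_t=b,\,B)=\mathbb P(a^\dagger=b,\,B)\le T^{-2}.$$

Hence, with probability at least $1-2T^{-2}$, round $t$ is not a wrong query at $b$ made after its first $n$ queries. By Cauchy–Schwarz, all such rounds contribute $O(1)$ to the regret. The first $n$ queries at each input contribute $O(n)$. $\square$

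### D.3 Proof of Proposition 3

The coordinates of $a(z)=z$ are harmonics of degree one. So $\langle\mathbf v_z(a),\mathbf v_{z'}(a)\rangle$ is a positive constant times $\langle z,z'\rangle$. By (1) and the homogeneity of ReLU, the eigenvalue of $\Gamma=\operatorname{Cov}G_*(a)$ on harmonics of degree $l$ is a constant times the squared Funk–Hecke coefficient of ReLU.

That coefficient vanishes for odd $l\ge3$. For even $l$, its modulus is asymptotic to a positive constant times $l^{-(d+3)/2}$ [19, App. D]. The multiplicity of degree $l$ is asymptotic to a constant times $l^{d-1}$. Thus the nonzero eigenvalues satisfy $\nu_j\sim\nu_0j^{-(d+3)/d}$. We restrict $\mathcal U$ to the closure of the range of $\Gamma$, since the other coordinates contain only noise. Theorem 1 applies with $p=d/(d+3)$ and $h=0$.

At $\kappa=1/2$, the roots are $(1\pm\mathrm i)/2$, so

$$\Lambda(1/2)=\tfrac32-2^{1-p/2}\cos(\pi p/4).$$

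This is increasing in $p$ and exceeds $0.02$ at $p=4/7$. Hence $\kappa_d<1/2$ for $d\ge4$.

For $d\ge9$ we have $p\ge3/4$. Put $x=(2/3)^{1/(1-p)}=(2/3)^{1+d/3}<1/4$. At $\kappa=x(1-x)$ the roots are $x$ and $1-x$. Since $x^p=3x/2$ and $(1-x)^p\le1-px$,

$$\Lambda(x(1-x))\ge x\,(p-\tfrac12-x)>0.$$

Therefore $\kappa_d<x$. $\square$

### D.4 Proof of Proposition 4

We have $\hat a(\omega_l)=L^{-1/2}$ and $\|a\|^2=2$. The covariance of $G_*(a)$ is $\Gamma=\mathbb E[\phi\otimes\phi]$, where

$$
\phi=\alpha(\zeta+w_0a),\qquad\zeta(z)=L^{-1/2}\sum_l\big(w_l\cos\langle\omega_l,z\rangle+w_l'\sin\langle\omega_l,z\rangle\big),
$$

and all weights are independent standard normals. Put $\bar\phi(w_0)=\mathbb E[\phi\mid w_0]$. Then $\Gamma=\Gamma_0+\Gamma_1$, with $\Gamma_0=\mathbb E[\bar\phi\otimes\bar\phi]$ and $\Gamma_1=\mathbb E\operatorname{Cov}(\phi\mid w_0)$. Write $G_*(a)=V_0+V_1$ for independent centered Gaussian vectors with these covariances.

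**The component $V_1$.** The functions $\sqrt2\cos\langle\omega_l,\cdot\rangle$ and $\sqrt2\sin\langle\omega_l,\cdot\rangle$ are orthonormal, and $|\alpha'|\le1$. By Bessel's inequality, the gradient of $\langle y,\phi\rangle$ in $(w_l,w_l')_{l\ge1}$ has squared norm at most $\|y\|^2/(2L)$. The Gaussian Poincaré inequality gives $\|\Gamma_1\|\le1/(2L)$.

Each $\zeta(z)$ is standard normal. With $\Phi$ the normal distribution function,

$$\operatorname{Var}(\phi(z)\mid w_0)\ge\operatorname{Cov}(\phi(z),\zeta(z)\mid w_0)^2=\Phi(w_0a(z))^2.$$

Since $\mathbb E\,\Phi(w_0a(z))=1/2$, we get $\tau:=\operatorname{Tr}\Gamma_1\ge1/4$, and so $\tau\ge(L/2)\|\Gamma_1\|$. For $L\ge128$, Chebyshev's inequality gives $\|V_1\|^2\in[3\tau/4,5\tau/4]$ with probability at least $1/2$.

**The component $V_0$.** Expand $\bar\phi$ in orthonormal Hermite polynomials of $w_0$, with coefficients $\phi_i\in\mathcal U$. Then $V_0$ has the law of $\sum_ig_i\phi_i$ for independent standard normals $g_i$. Moreover,

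$$
\sum_i\|\phi_i\|^2\le\operatorname{Tr}\Gamma=\tfrac32,\qquad\sum_ii\|\phi_i\|^2=\mathbb E\|\bar\phi'(w_0)\|^2\le\|a\|^2=2.
$$

By Markov's inequality, the sum over $i>6400$ has norm at most $1/40$ with probability at least $1/2$. The remaining sum is independent of it and has norm at most $(\frac32\sum_{i\le6400}g_i^2)^{1/2}$. Hence $\|V_0\|\le1/20\le\sqrt\tau/10$ with probability at least an absolute constant $\eta_1>0$.

When both events hold, $\tau/2\le\|G_*(a)\|^2\le3\tau/2$. Lemma 5 with $q=\eta_1/2$ and $n=L/2$ completes the proof. $\square$
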